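# Estimating the Lyapunov Exponent of a Hyperbolic System Through Measurement Error at or Near the Parametric Rate

Claude

*Autonomous unpublished manuscript*

We consider estimating the Lyapunov exponent $\lambda$ of a deterministic chaotic system from $N$ observations with Gaussian measurement error. The map, the observation function, and the error variance are unknown, and the error need not be small. Here $\lambda$ is the sum of the positive exponents, which is the dominant exponent when there is one unstable direction. The system lies in a given compact nonparametric class of mixing, uniformly hyperbolic systems whose delay vectors embed the state space. If the attractors are nowhere flat, which is automatic in one or two state dimensions, then a minimum distance estimator has error $\mathcal O(N^{-s/(2s+\kappa)})$ for systems with $s\ge3$ bounded derivatives. The constant $\kappa$ does not depend on $s$, so the rate approaches $N^{-1/2}$ with increasing smoothness. For sufficiently smooth expanding maps the rate $N^{-1/2}$ is attained, and a corrected estimator is asymptotically normal with estimable variance. For a class of circle maps we show that this rate cannot be improved, and that adding Gaussian noise to the dynamics makes the rate at best logarithmic.

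KEY WORDS: Deconvolution; Dynamical systems; Empirical characteristic function; Errors in variables; Minimax rates; Nonlinear time series.

## 1. INTRODUCTION

The Lyapunov exponent measures how quickly a chaotic system forgets its initial state, and it is the quantity most often sought when a time series is examined for chaos. McCaffrey, Ellner, Gallant, and Nychka (1992) observed that the methods then in use needed long records, deterministic dynamics, and almost exact measurements. They removed the need for determinism by applying nonparametric regression to an autoregression with additive noise. In their model, however, the series is still recorded without error.

We take up measurement error. The data $y_1,\dots,y_N$ are generated by

$$z_{t+1}=F(z_t),\qquad x_t=\phi(z_t),\qquad y_t=x_t+\sigma e_t, \tag{1.1}$$

where the $e_t$ are iid standard normal vectors in $\mathbb R^p$, independent of the states $z_t$. All of $F$, $\phi$, and $\sigma$ are unknown. When delay vectors determine the state, the signal satisfies $x_t=f(x_{t-1},\dots,x_{t-d})$, so (1.1) is a nonparametric regression with Gaussian errors in the variables. With independent design points the optimal rate for that problem is a power of $1/\log N$ (Fan and Truong 1993). Nor can the errors be filtered out first, because a hyperbolic signal cannot be recovered consistently from Gaussian noise (Lalley 1999).

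We show that the exponent can nevertheless be estimated almost as fast as a single parameter. For smooth uniformly hyperbolic systems with nowhere flat attractors, the rate is $N^{-1/2+\epsilon}$ at every noise level. For smooth expanding maps it is $N^{-1/2}$, with a normal limit.

An example shows where the information comes from. Let $z_{t+1}=2z_t \pmod{2\pi}$ and $x_t=e^{iz_t}\in\mathbb C=\mathbb R^2$. The usual unbiased estimator of $e^{ikz_t}$ is $y_t^k$, whose second moment is at least $k!(2\sigma^2)^k$. But if $k=\sum_j b_j2^j$ in binary, then $\prod_j y_{t+j}^{b_j}$ is also unbiased. Its second moment is $(1+2\sigma^2)^{\sum b_j}$, which grows at most like a power of $k$. Sensitive dependence turns fine structure at one time into coarse structure at many times. Our task is to exploit this when the map is nonlinear and unknown.

In Section 2 we describe the systems and define the exponent. In Section 3 we review earlier methods and give the estimators and their rates. Section 4 contains lower bounds, and Section 5 discusses the limits of the results. Proofs are in the Appendixes.

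## 2. LYAPUNOV EXPONENTS FOR HYPERBOLIC SYSTEMS

Let $\mathcal M$ be a compact connected smooth Riemannian manifold of dimension $m$, without boundary. A *system* is a pair $\theta=(F,\phi)$ with $F:\mathcal M\to\mathcal M$ and $\phi:\mathcal M\to[-1,1]^p$. We fix a bound $\bar\sigma<\infty$ on $\sigma$ and a set $\Theta$ of systems that is compact in the $C^3$ topology. For an integer $s\ge3$, let $\Theta(s,L)$ consist of the members of $\Theta$ with $C^s$ norm at most $L$.

*Assumption 1.* One of the following holds throughout $\Theta$.

(a) Each $F$ is an expanding map. We then put $\Lambda=\mathcal M$ and $E^u=T\mathcal M$.

(b) Each $F$ is a diffeomorphism that maps the closure of a fixed open set $U$ into $U$. The attractor $\Lambda=\bigcap_{n\ge0}F^n(U)$ is a topologically mixing hyperbolic set, with splitting $E^u\oplus E^s$ and $\dim E^u\ge1$.

In either case the states are stationary, with the Sinai–Ruelle–Bowen measure $\mu$ as their distribution.

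*Assumption 2.* For some $d$, the map $z\mapsto(\phi(z),\dots,\phi(F^{d-1}z))$ is an embedding of $\mathcal M$ for every $\theta\in\Theta$.

*Assumption 3 (Nowhere flat).* There is a $c_0>0$ such that, for all $\theta\in\Theta$, $z\in\Lambda$, and $0<t\le c_0$, the set $\Lambda\cap B(z,t)$ does not lie within distance $c_0t$ of any hyperplane through $z$, in normal coordinates at $z$.

For diffeomorphisms and scalar observations, Assumption 2 is generic once $d>2m$ (Takens 1981). For expanding maps it holds, for example, if $\phi$ is an embedding.

Assumption 3 is trivial when $\Lambda=\mathcal M$. It also holds when $\dim E^s=1$. In that case the unstable discs supply all directions but one. Each local stable curve carries a second point of $\Lambda$ at a distance bounded below, and forward iteration with bounded distortion reproduces this at every scale. In particular, Assumption 3 is no restriction when $m\le2$.

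*Definition 2.1.* Let $J(z)$ be the absolute determinant of $DF(z)$ restricted to $E^u(z)$. The exponent of the system is

$$\lambda(\theta)=\int\log J\,d\mu .$$

This is the sum of the positive Lyapunov exponents, and it does not depend on the metric. If $\dim E^u=1$, then it is the dominant exponent $\lim n^{-1}\log\|DF^n\|$.

*Definition 2.2.* Let $q=p(d+1)$, let $\Phi(z)=(\phi(z),\dots,\phi(F^dz))\in\mathbb R^q$, and let $\Gamma=\Phi(\Lambda)$. For two systems, $\delta(\theta,\theta')$ is the Hausdorff distance between $\Gamma$ and $\Gamma'$.

Here and below, primes mark objects that belong to $\theta'$. The set $\Gamma$ is the graph of the autoregression function $f$ over the attractor.

We use the following standard facts (Bowen 1975; Katok and Hasselblatt 1995; Parry and Pollicott 1990; Pilyugin 1999; Ruelle 1978). The time set $\mathbb I$ is $\{0,1,\dots\}$ in case (a) and $\mathbb Z$ in case (b).

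1. *Expansiveness.* There are $\epsilon_0>0$ and $\vartheta<1$ such that two orbits in $\Lambda$ that are within $\epsilon_0$ at all $t\in\mathbb I$ with $|t|\le n$ are within $C\vartheta^n$ at time 0.

2. *Shadowing.* If $(w_t)_{t\in\mathbb I}$ lies within $\epsilon_0$ of $\Lambda$ and $\operatorname{dist}(Fw_t,w_{t+1})\le\epsilon\le\epsilon_0$ for all $t$, then some orbit in $\Lambda$ stays within $C\epsilon$ of it.

3. *Unstable discs.* Through each $z\in\Lambda$ passes a disc $W^u(z)\subset\Lambda$ of fixed radius, tangent to $E^u$ and bounded in $C^s$ over $\Theta(s,L)$. In case (a) it is a ball. In case (b) it is contracted exponentially by backward iteration, and it contains every point whose backward orbit stays within $\epsilon_0$ of that of $z$. The bundle $E^u$ is Hölder continuous.

4. *Equilibrium states.* For Hölder continuous $\varphi$, let $\mu_\varphi$ be the unique equilibrium state of $-\varphi$. Then $\mu=\mu_{\log J}$, and there is a $b$ such that $\mu(B(z,t))\ge ct^b$ for $z\in\Lambda$ and $t\le1$. Uniformly over bounded sets of $\varphi$ in the Hölder norm $\|\cdot\|_\alpha$,
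$$|\operatorname{cov}_\varphi(g(z_0),h(z_k))|\le C\|g\|_\alpha\|h\|_\alpha e^{-c|k|}. \tag{2.1}$$
Moreover,
$$\frac{d}{dt}\int g\,d\mu_{\varphi+th}=-\sum_{k\in\mathbb Z}\operatorname{cov}_{\varphi+th}(g(z_0),h(z_k)). \tag{2.2}$$

5. *Densities.* In case (a), $\mu$ has a density that is bounded away from 0 and bounded in $C^{s-2}$ over $\Theta(s,L)$ (Krzyżewski 1977).

The constants are uniform over the class. Indeed, compactness and structural stability conjugate each system to one of finitely many, with uniform Hölder bounds. The numbers $\epsilon_0$, $\vartheta$, and $b$ depend only on $\Theta$. Unless stated otherwise, $C$ and $c$ denote positive constants that may depend on $\Theta$, $\bar\sigma$, $s$, and $L$.

## 3. ESTIMATING THE EXPONENT

### 3.1 Methods for Noisy Data

Two lines of work bear on our problem. The first treats noise in the dynamics. McCaffrey et al. (1992) proved consistency of an estimator formed from products of estimated Jacobians, and Whang and Linton (1999) and Shintani and Linton (2004) derived normal limits for it. These results require exact regressors.

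The second line treats errors of observation; see the review by McGoff, Mukherjee, and Pillai (2015). Lalley (1999) and Lalley and Nobel (2006) used expansiveness to remove errors that are bounded and small, and showed that Gaussian errors cannot be removed. Steinwart and Anghel (2009) proved consistency of forecasts. Kernel deconvolution extends to hidden autoregressions (Comte 2004), with logarithmic rates for Gaussian errors under finite smoothness.

Closest to our setting, McGoff, Mukherjee, Nobel, and Pillai (2015) proved that maximum likelihood is consistent over compact families of Axiom A attractors, without a rate. Botvinick-Greenhouse, Martin, and Yang (2025) showed that the distribution of delay vectors identifies a system up to conjugacy, and proposed fitting models by matching it. Our estimator is of this kind. It matches empirical characteristic functions, a device used for time series by Feuerverger (1990).

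### 3.2 A Minimum Distance Estimator

A *frequency* is a finitely supported sequence $\xi=(\xi_0,\xi_1,\dots)$ in $\mathbb Z^p$. Let $n(\xi)$ be the least $n$ such that $\xi_j=0$ for all $j\ge n$. Write $|\xi|$ for the Euclidean norm, $\xi\cdot x=\sum_j\xi_j\cdot x_j$, and $[\xi]=|\xi|^2+p\,n(\xi)$. The empirical and theoretical characteristic functions are

$$\hat\psi(\xi)=\frac1N\sum_{t=1}^{N-n(\xi)}\exp\Big(i\sum_j\xi_j\cdot y_{t+j}\Big),\qquad \psi_{\theta,\sigma}(\xi)=e^{-\sigma^2|\xi|^2/2}E_\theta e^{i\xi\cdot x},$$

where an empty sum is 0. Put

$$\|\psi\|=\sum_\xi e^{-[\xi]}|\psi(\xi)|.$$

Because $\sum_{k\in\mathbb Z}e^{-k^2}<e$, the weights are summable, even after multiplication by any power of $[\xi]$.

Let $(\hat\theta,\hat\sigma)$ minimize $\|\hat\psi-\psi_{\theta,\sigma}\|$ over $\Theta(s,L)\times[0,\bar\sigma]$ to within $1/N$. The normed space is separable, so the choice can be made measurably from a countable set. Our estimator is $\hat\lambda=\lambda(\hat\theta)$.

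**Theorem 3.1.** *Under Assumptions 1, 2, and 3, there is a $\kappa<\infty$, depending only on $\Theta$ and $\bar\sigma$, such that for every $s\ge3$ and $L$,*

$$\sup_{\theta\in\Theta(s,L),\ \sigma\le\bar\sigma}E\big\{|\hat\lambda-\lambda(\theta)|+\delta(\hat\theta,\theta)+|\hat\sigma^2-\sigma^2|\big\}\le CN^{-s/(2s+\kappa)}. \tag{3.1}$$

*In particular, if $\Theta$ is bounded in every $C^s$ norm, then the estimator computed over $\Theta$ has error $\mathcal O(N^{-1/2+\epsilon})$ for every $\epsilon>0$.*

The proof is given in Appendixes A and B. We expand an arbitrary smooth function of one delay vector in trigonometric polynomials of *bounded* degree in many delay vectors. The leading terms can be read from the noisy data. The remaining terms have nearly equal means under two nearby systems, so their contribution can be absorbed into the quantity being bounded. This absorption brings the rate close to $N^{-1/2}$.

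### 3.3 The Parametric Rate and Confidence Intervals

For expanding maps the loss in (3.1) disappears for the exponent. In Appendix C we construct coefficients $a_\xi(\theta,\sigma)$, bounded by $Ce^{-[\xi]}$, that linearize $\lambda$ as a function of $\psi$. Define

$$\tilde\lambda=\sum_\xi a_\xi(\hat\theta,\hat\sigma)\,\hat\psi(\xi).$$

This is a one-step estimator in the sense of Bickel, Klaassen, Ritov, and Wellner (1993). Let $\Sigma^2(\theta,\sigma)$ be the long-run variance, under $(\theta,\sigma)$, of the bounded real stationary series $\sum_\xi a_\xi(\theta,\sigma)\exp(i\sum_j\xi_j\cdot y_{t+j})$.

**Theorem 3.2.** *Under Assumptions 1(a) and 2, there is an $s_0$, depending only on $\Theta$ and $\bar\sigma$, such that for every $s\ge s_0$ and $L$,*

$$\sup_{\theta\in\Theta(s,L),\ \sigma\le\bar\sigma}E\big\{|\hat\lambda-\lambda(\theta)|+|\tilde\lambda-\lambda(\theta)|\big\}\le CN^{-1/2}. \tag{3.2}$$

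*Moreover, for each $\theta\in\Theta(s,L)$ and $\sigma\le\bar\sigma$,*

$$\sqrt N\,(\tilde\lambda-\lambda(\theta))\xrightarrow{d}\mathcal N(0,\Sigma^2(\theta,\sigma)),\qquad \Sigma(\hat\theta,\hat\sigma)\xrightarrow{p}\Sigma(\theta,\sigma). \tag{3.3}$$

Thus $\tilde\lambda\pm1.96\,\Sigma(\hat\theta,\hat\sigma)/\sqrt N$ is an asymptotic 95% confidence interval whenever $\Sigma(\theta,\sigma)>0$.

The main step, Lemma C.1, may be of separate interest. Only entire functions of an unrestricted normal mean have unbiased estimators (Stefanski 1989). Along the orbit of a given smooth expanding map, every sufficiently smooth function of the state has a *bounded* unbiased estimator based on the present and future observations.

## 4. LIMITS TO THE ACCURACY OF ANY ESTIMATOR

Take $\mathcal M=\mathbb R/2\pi\mathbb Z$ and $\phi(z)=(\cos z,\sin z)$. For $s\ge4$, let $\mathcal F_s$ consist of the maps $F(z)=2z+h(z)$, where $h$ is periodic and its derivatives of orders $0,\dots,s$ are bounded by $1/2$. These systems are covered by Section 3, with $\Theta$ the $C^3$ closure of $\mathcal F_4$. We compare (1.1) with the model in which the first equation is replaced by

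$$z_{t+1}=F(z_t)+\sigma_0\varepsilon_{t+1}\pmod{2\pi}. \tag{4.1}$$

Here the $\varepsilon_t$ are iid standard normal, the chain is stationary, and $\lambda=E\log DF(z_t)$.

**Theorem 4.1.** *Let $s\ge4$, and let $\sigma>0$ and $\sigma_0>0$ be fixed and known. Let $R_N$ be the minimax mean absolute error for estimating $\lambda$ over $\mathcal F_s$. There is a $c>0$ such that, for all large $N$,*

(a) *$R_N\ge cN^{-1/2}$ in model (1.1);*

(b) *$R_N\ge c(\log N)^{2-2s}$ when the states follow (4.1).*

The proof is given in Appendix D. For large $s$, part (a) and Theorem 3.2 show that the minimax rate over $\mathcal F_s$ in model (1.1) is exactly $N^{-1/2}$.

## 5. DISCUSSION

For smooth deterministic systems of the kind considered here, measurement error of any fixed size leaves the rate at or near the parametric one. Theorem 4.1(b) shows that determinism is essential. Dynamic noise erases fine structure before the map can magnify it, and the logarithmic rates of deconvolution return.

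The estimator $\hat\lambda$ involves no block length, bandwidth, or embedding dimension, and the number $d$ enters only its analysis. It does require the class to be specified, and we have not given an efficient algorithm for the minimization. The constants $\kappa$ and $s_0$ produced by the proofs are large.

Several questions remain. We do not know whether the rate $N^{-1/2}$ is attained under Assumption 1(b), whether Assumption 3 can be dropped, or whether $\tilde\lambda$ can be made efficient. When several exponents are positive, we estimate only their sum. Finally, uniform hyperbolicity is a real restriction: neither the Hénon nor the Rössler example of McCaffrey et al. (1992) is covered.

## APPENDIX A: EXPANDING A FUNCTION ALONG ORBITS

All constants in this Appendix depend only on $\Theta$. Cut the signal into blocks $X_j=\Phi(z_{j(d+1)})$, $j\in\mathbb Z$, and regard these as points of the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^q$. Let $\Omega$ be the set of block sequences produced by two-sided orbits in $\Lambda$. By Fact 1 and Assumption 2, there is an $\epsilon_1>0$ such that, for $X,\tilde X\in\Omega$,

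$$\max_{|j|\le k}|X_j-\tilde X_j|\le\epsilon_1\quad\Longrightarrow\quad|X_0-\tilde X_0|\le C\vartheta^k. \tag{A.1}$$

Given $\rho<1$, we say that a series $S=\sum_{n\ge1}S_n$ has *type* $(A,C_1)$ if:

- $S_n$ is a real trigonometric polynomial in the blocks $X_j$, $|j|<n$, of degree at most $A$ in each scalar variable;
- $S_n$ and its first and second partial derivatives are bounded by $C_1\rho^n$.

**Lemma A.1.** *There are $A$, $C$, and $\rho<1$ such that, for all $\theta,\theta'\in\Theta$ and real $u\in C^2(\mathbb T)$, some series $S[u]$ of type $(A,C\|u\|_{C^2})$ equals $u(X_0)$ on $\Omega\cup\Omega'$.*

*Proof. Step 1: Interpolation.* Fix a finite smooth partition of unity $\{\chi_a\}$ on $\mathbb T$, with $\chi_a\ge0$ and supports of diameter at most $\epsilon_1$. For a word $w=(w_{-k},\dots,w_k)$, said to have radius $k$, put $\chi_w(X)=\prod_j\chi_{w_j}(X_j)$. For $k\ge1$, let $w^-$ be $w$ without its two end letters.

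If some $X\in\Omega$ has $\chi_w(X)>0$, choose one and let $c_w=X_0$. Otherwise let $c_w=c_{w^-}$, or $c_w=0$ if $k=0$. Define $c'_w$ in the same way from $\Omega'$. By (A.1), $|c_w-c_{w^-}|\le C\vartheta^k$, and $|X_0-c_w|\le C\vartheta^k$ whenever $X\in\Omega$ and $\chi_w(X)>0$. The same holds with primes.

Let $\ell$ be a smooth periodic function equal to the identity on $[-2,2]$, applied to vectors coordinatewise. Define

$$I_wh(X_0)=h(c_w)+\int_0^1\nabla h\big(c_w+t(c'_w-c_w)\big)\,dt\cdot\big(\ell(X_0)-c_w\big).$$

On the cube this is the affine interpolant of Kergin (1980), and it agrees with $h$ at both $c_w$ and $c'_w$. Setting $I_{w^-}=0$ when $k=0$, we have

$$\|(I_w-I_{w^-})h\|_{C^2}\le C\min\big(\vartheta^k\|h\|_{C^2},\ \|h\|_{C^1}\big). \tag{A.2}$$

Let $P$ be convolution with the product Fejér kernel of degree $A$. Then $\|(1-P)h\|_{C^1}\le\eta_A\|h\|_{C^2}$, where $\eta_A\to0$ as $A\to\infty$. For a function $G$ of finitely many blocks, let $P$ and $I_w$ act on the variable $X_0$, and put

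$$D_kG=\sum_{w\text{ of radius }k}\chi_w\,(I_w-I_{w^-})(1-P)G.$$

The partial sums over $k$ telescope to $\sum_w\chi_wI_w(1-P)G$. On $\Omega\cup\Omega'$ this converges to $(1-P)G$, because in every nonzero term $X_0$ is within $C\vartheta^k$ of an interpolation node. Hence

$$G=PG+\sum_{k\ge0}D_kG\qquad\text{on }\Omega\cup\Omega'. \tag{A.3}$$

By shift invariance, the same identity can be centered at any block $j$.

*Step 2: A norm.* For $0<\tau\le1$ put $\|G\|_*=\sup_\beta\tau^{|\beta|}\|\partial^\beta G\|_\infty$. The supremum is over all mixed derivatives of order at most 2 in each block. An operator that acts on one block commutes with derivatives in the others, so its one-block bound carries over to this norm. In particular, $\|PG\|_*\le\|G\|_*$.

Because the $\chi_a$ are nonnegative and sum to 1, Leibniz's rule gives

$$\Big\|\sum_a\chi_a(X_j)H_a\Big\|_*\le(1+C\tau)\max_a\|H_a\|_*$$

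for any functions $H_a$. Choose $K>1$ with $K^6\vartheta<1$, and then fix $\tau$ with $1+C\tau\le K$. Using the last bound $2k+1$ times, together with (A.2), gives

$$\|D_kG\|_*\le CK^{2k+1}\min(\vartheta^k,\eta_A)\|G\|_*, \tag{A.4}$$

where $C$ does not depend on $A$.

*Step 3: Iteration.* A *term* is a triple $(G,W,V)$. Here $W$ is an interval of indices that contains 0 and all blocks on which $G$ depends. Also $V\subset W$, and $G$ is a trigonometric polynomial of degree at most $A$ in each block outside $V$. The *weight* of the term is $K^{|W|+|V|}\|G\|_*$. The term is *finished* if $V$ is empty.

In an unfinished term choose $j\in V$ and apply (A.3) at $j$. This replaces the term by $(PG,W,V\setminus\{j\})$ and the terms

$$\big(D_kG,\ W\cup[j-k,j+k],\ V\cup[j-k,j+k]\big),\qquad k\ge0.$$

By (A.4), their total weight is at most $\gamma_0$ times the old weight, where

$$\gamma_0=K^{-1}+C\sum_{k\ge0}K^{6k+3}\min(\vartheta^k,\eta_A).$$

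By dominated convergence we can fix $A$ so that $\gamma_0<1$.

Start from $(u,\{0\},\{0\})$, and in each round replace all unfinished terms. The terms created in round $l$ have total weight at most $\gamma_0^lK^2\|u\|_*$. Thus the finished terms sum to $u(X_0)$ on $\Omega\cup\Omega'$, and their total weight is at most $K^2\|u\|_*/(1-\gamma_0)$. Let $S_n$ be the sum of those with $|W|=n$. The lemma follows with $\rho=1/K$. ∎

## APPENDIX B: PROOF OF THEOREM 3.1

Fix $\theta,\theta'\in\Theta(s,L)$. Let $E$ and $E'$ denote expectation for their signals, and put $\delta=\delta(\theta,\theta')$ and $\eta=\delta^{1-2/s}$.

**Lemma B.1.**

(a) *Every signal of $\theta$ stays within $C\delta$ of some signal of $\theta'$ at all times in $\mathbb I$.*

(b) *$|\lambda(\theta)-\lambda(\theta')|\le C\eta$.*

(c) *If a function $G$ of $n$ consecutive blocks and its first partial derivatives are bounded by 1, then $|EG-E'G|\le Cn\eta$.*

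*Proof.* We may assume that $\delta$ is small. Given $z\in\Lambda$, choose $w_t\in\Lambda'$ with $|\Phi'(w_t)-\Phi(F^tz)|\le\delta$. The last $d$ entries of $\Phi(z)$ are the first $d$ entries of $\Phi(Fz)$, and likewise for $\theta'$. Assumption 2 therefore gives $\operatorname{dist}(F'w_t,w_{t+1})\le C\delta$. By Facts 1 and 2 there is a unique $Hz\in\Lambda'$ with

$$|\Phi'(F'^tHz)-\Phi(F^tz)|\le C\delta,\qquad t\in\mathbb I. \tag{B.1}$$

This proves (a). Uniqueness gives $HF=F'H$, and the symmetric construction gives an inverse of $H$. If two points are within $C^{-n}$, then by (B.1) the orbits of their images are within $\epsilon_0$ for $|t|\le n$. Hence $H$ is uniformly Hölder continuous, by Fact 1.

We next compare the planes $T=D\Phi(E^u(z))$ and $T'=D\Phi'(E'^u(Hz))$. By (B.1) and Fact 3, $H$ maps a subdisc of $W^u(z)$ of fixed radius into $W'^u(Hz)$. Take $\Phi'(Hz)$ as origin. Near it, $\Phi'(W'^u(Hz))$ is the graph over $T'$ of a function $g$ with bounded $C^s$ norm and $Dg(0)=0$.

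Given a unit vector in $T$, take a curve in $\Phi(W^u(z))$ through $\Phi(z)$ with that velocity and bounded $C^s$ norm. Write it as $(\gamma_1(t),\gamma_2(t))\in T'\oplus T'^\perp$. On a fixed interval, $\gamma_2-g(\gamma_1)$ is $\mathcal O(\delta)$ and bounded in $C^s$. Its derivative is therefore $\mathcal O(\delta^{1-1/s})$, by the Landau–Kolmogorov inequality. Because $Dg(\gamma_1(0))=\mathcal O(\delta)$, we get $|\dot\gamma_2(0)|\le C\delta^{1-1/s}$. By symmetry the planes have the same dimension, and

$$\operatorname{dist}(T,T')\le C\delta^{1-1/s}. \tag{B.2}$$

Compute $J$ and $J'$ in the metrics induced by the embeddings of Assumption 2. Let $\Pi_-$ and $\Pi_+$ project $\mathbb R^q$ onto its first and last $pd$ coordinates. Then

$$\log J(z)=\mathcal L(T),\qquad \mathcal L(T)=\log\frac{\operatorname{vol}(\Pi_+|_T)}{\operatorname{vol}(\Pi_-|_T)}, \tag{B.3}$$

where vol is the factor by which volume is multiplied. Both factors are bounded below on the planes that occur, so $\mathcal L$ has bounded derivatives near them. Thus $\varphi=\log J$ and $h=\log J'\circ H-\varphi$ are bounded in a Hölder norm $\|\cdot\|_\alpha$, and $\|h\|_\infty\le C\delta^{1-1/s}$.

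The conjugacy $H$ carries $\mu_{\varphi+h}$ to $\mu'$. Suppose that $\|g\|_\infty\le C$ and $\|g\|_\alpha\le C^n$. Then (2.1) and (2.2) give

$$\Big|\int g\,d\mu_\varphi-\int g\,d\mu_{\varphi+h}\Big|\le C\sum_k\min\big(\delta^{1-1/s},C^ne^{-c|k|}\big)\le Cn\eta .$$

Taking $g=\varphi$ proves (b). For (c), shift the blocks so that they start at time 0, and let $g(z)$ be the value of $G$ on the signal from $z$. By (B.1), $\int g\,d\mu_{\varphi+h}$ is within $Cn\delta$ of $E'G$. ∎

The manifolds $\Phi(\mathcal M)$ have tubular neighborhoods of a common radius. On these the nearest-point projection $\pi$ is bounded in $C^{s-1}$. Let $\zeta$ be a fixed smooth function of the distance to $\Phi(\mathcal M)$, equal to 1 near the manifold and supported well inside the tube. Put $\nu(X)=\zeta(X)(X-\pi X)$, regarded as a function on $\mathbb T$. Define

$$D=\sup\{|Eu(X_0)-E'u(X_0)|:\ \|u\|_{C^2(\mathbb T)}\le1\}.$$

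**Lemma B.2.** *$\delta\le CD^{(s-1)/(s+1+b)}$.*

*Proof.* We first show that, for small $t$, for $z\in\Lambda$, and for polynomials $Q$ of degree at most $s$ in normal coordinates at $z$,

$$\sup_{B(z,t)}|Q|\le C\sup_{\Lambda\cap B(z,t)}|Q|. \tag{B.4}$$

This is a known consequence of nowhere flatness (see Jonsson and Wallin 1984), and the argument is short. If (B.4) fails, rescale to the unit ball and take limits as $t\to0$. We obtain a nonzero polynomial that vanishes on a set $Z_0\ni0$, which is nowhere flat inside the open ball. Any polynomial that vanishes on $Z_0$ in the open ball has zero gradient there, since otherwise $Z_0$ would lie locally in a smooth hypersurface. By induction all derivatives of our polynomial vanish at 0, a contradiction.

By symmetry, assume that some point of $\Gamma$ is at distance $\delta>0$ from $\Gamma'$. A bump function at that point and Fact 4 give $\delta^{2+b}\le CD$. We may therefore assume that $\delta$ is small.

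Put $\delta_1=\max_\Gamma|\nu'|\le\delta$. For $z\in\Lambda$ define $w_t$ by $\Phi'(w_t)=\pi'\Phi(F^tz)$. These points lie within $C\delta$ of $\Lambda'$, and $\operatorname{dist}(F'w_t,w_{t+1})\le C\delta_1$. Fact 2 then shows that $\Phi(z)$ is within $C\delta_1$ of $\Gamma'$. Thus $\delta\le C\delta_1$.

Choose $z_*\in\Lambda$ and a signed coordinate $h$ of $\nu'\circ\Phi$ with $h(z_*)\ge\delta_1/q$. Let $t=\delta_1^{1/(s-1)}$, and let $Q$ be the Taylor polynomial of $h$ at $z_*$ of degree $s-2$. On $B(z_*,t)$,

$$|h-Q|\le C\delta_1,\qquad|\nabla(h-Q)|\le C\delta_1/t .$$

Because $|h|\le\delta_1$ on $\Lambda$, (B.4) gives $|Q|\le C\delta_1$ on the whole ball. Hence $|\nabla Q|$ and $|\nabla h|$ are at most $C\delta_1/t$ there, and $h\ge\delta_1/(2q)$ on $B(z_*,ct)$.

Let $u$ be the chosen signed coordinate of $\nu'$, multiplied by a nonnegative bump at $\Phi(z_*)$ whose radius is a small multiple of $t$. Then $E'u=0$, $Eu\ge c\delta_1t^b$, and $\|u\|_{C^2}\le Ct^{-2}$. Thus $\delta_1t^{b+2}\le CD$, which proves the lemma. ∎

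**Lemma B.3.** *Let $\sigma,\sigma'\le\bar\sigma$ and $\Delta=\|\psi_{\theta,\sigma}-\psi_{\theta',\sigma'}\|$. There is a $\kappa$, depending only on $\Theta$ and $\bar\sigma$, such that*

$$|\lambda(\theta)-\lambda(\theta')|+\delta+|\sigma^2-\sigma'^2|\le C\Delta^{2s/(2s+\kappa)}.$$

*Proof.* By symmetry, assume that $v=\sigma^2-\sigma'^2\ge0$. Let $E_v$ denote expectation when independent $\mathcal N(0,v)$ errors are added to all coordinates of the signal of $\theta$. Then

$$|E_ve^{i\xi\cdot x}-E'e^{i\xi\cdot x}|\le e^{\bar\sigma^2|\xi|^2/2+[\xi]}\Delta .$$

Let $S$ have type $(A_1,C)$. After a time shift, $S_n$ has at most exponentially many frequencies, each with $[\xi]=\mathcal O(n)$. So there is a $B>1$, depending only on $A_1$, $q$, and $\bar\sigma$, such that

$$|E_vS_n-E'S_n|\le CB^n\Delta .$$

The heat equation gives $|E_vS_n-ES_n|\le Cn\rho^nv$, and Lemma B.1(c) gives $|ES_n-E'S_n|\le Cn\rho^n\eta$. Use the first bound up to index $n$ and the other two beyond it. For every $n\ge0$ we obtain

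$$|E_vS-E'S|\le C\mathcal E_n,\qquad|E_vS-ES|\le Cv,\qquad \mathcal E_n=B^n\Delta+\rho^{n/2}(v+\eta). \tag{B.5}$$

We first bound $v$. On $\Phi'(\mathcal M)$ the last scalar coordinate $X^{(q)}$ is a function of $\Pi_-X$. Extend it to a periodic function $f_0$ whose $C^3$ norm is bounded over $\Theta$. Then $u_0(X)=\ell(X^{(q)})-f_0(\Pi_-X)$ vanishes on $\Gamma'$. Let $P_0$ be a Fejér operator of high degree, and put

$$u_1=(1-P_0)u_0,\qquad R=P_0u_0(X_0)+S[u_1].$$

Then $R=0$ on $\Omega'$, and the first partial derivatives of $R-u_0(X_0)$ are $\mathcal O(\|u_1\|_{C^2})$. Fix the degree of $P_0$, in terms of $\Theta$ alone, so that these are at most $1/2$. Then $\partial R/\partial X_0^{(q)}\ge1/2$ wherever $|X_0^{(q)}|\le2$.

Condition on everything except the standardized error in that coordinate. As a function of this error, $R$ has slope at least $\sqrt v/2$ on a fixed interval, so $E_vR^2\ge cv$. The series $R^2$ has type $(A_1,C)$, with $A_1\ge A$ depending only on $\Theta$, and $E'R^2=0$. Hence (B.5) gives $v\le C\mathcal E_n$.

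Now apply (B.5) to $S[u]$, which equals $u(X_0)$ under both systems. This gives $D\le C\mathcal E_n$. Put

$$Z=D+v,\qquad 1-\epsilon=\Big(1-\frac2s\Big)\frac{s-1}{s+1+b}.$$

Because $Z$ is bounded, Lemma B.2 gives $v+\eta\le CZ^{1-\epsilon}$. Therefore

$$Z\le C_1\big(B^n\Delta+\rho^{n/2}Z^{1-\epsilon}\big)\qquad\text{for all }n\ge0.$$

If $Z>0$, take the least $n$ with $C_1\rho^{n/2}\le Z^\epsilon/2$. The second term on the right is then at most $Z/2$. Also $B^n\le CZ^{-\kappa_1\epsilon}$, where $\kappa_1=2\log B/\log(1/\rho)$ does not depend on $s$ or $L$. Thus $Z^{1+\kappa_1\epsilon}\le C\Delta$.

By Lemma B.1(b), the left side of the assertion is at most $CZ^{1-\epsilon}\le C\Delta^\gamma$, with $\gamma=(1-\epsilon)/(1+\kappa_1\epsilon)$. For $s\ge3$ we have $\epsilon\le(b+4)/s$ and $1-\epsilon\ge2/(3b+12)$. Hence $1/\gamma\le1+\kappa/(2s)$ with $\kappa=3(1+\kappa_1)(b+4)^2$. Because $\Delta$ is bounded, the lemma follows. ∎

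It remains to bound the sampling error. The function $z_0\mapsto e^{i\xi\cdot x}$ has Lipschitz constant at most $e^{C(1+[\xi])}$. Summands of $\hat\psi(\xi)$ at lag $k\ge n(\xi)$ involve independent errors. By (2.1), the covariance at any lag $k\ge0$ is therefore at most $\min(1,e^{C(1+[\xi])-ck})$ in modulus. The bias is at most $\min(1,n(\xi)/N)$. Hence

$$E|\hat\psi(\xi)-\psi_{\theta,\sigma}(\xi)|^2\le C(1+[\xi])/N. \tag{B.6}$$

It follows that $\hat\Delta=\|\psi_{\hat\theta,\hat\sigma}-\psi_{\theta,\sigma}\|$ satisfies

$$E\hat\Delta\le2E\|\hat\psi-\psi_{\theta,\sigma}\|+1/N\le CN^{-1/2}. \tag{B.7}$$

Lemma B.3 and Jensen's inequality now give (3.1). ∎

## APPENDIX C: PROOF OF THEOREM 3.2

Here $F$ is expanding, so $\Gamma=\Phi(\mathcal M)$ and Assumption 3 holds. Write $X(n)=(x_n,\dots,x_{n+d})$. For functions of $x=(x_0,x_1,\dots)$, write $G\equiv\tilde G$ if their values and all their first partial derivatives agree at every signal of the system under consideration.

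**Lemma C.1.** *For each $M\ge1$ there is an integer $r\ge2$, depending only on $M$ and $\Theta$, with the following property. If $s>r$, $\theta\in\Theta(s,L)$, and $u\in C^r(\mathbb T)$ is real, then there is a real series $T[u]=\sum_\xi c_\xi e^{i\xi\cdot x}$ with*

$$T[u]\equiv u(X(0)),\qquad\sum_\xi|c_\xi|e^{M[\xi]}\le C\|u\|_{C^r}.$$

*Each $c_\xi$ depends on $\theta$ only through $\Gamma$, and is continuous in $(\theta,u)\in C^{r+1}\times C^r$.*

*Proof.* Put $\varpi(x)=\sum_{i=1}^p(1-\cos x^{(i)})$ and

$$Q_z(x)=\prod_{\tilde z\ne z,\ F\tilde z=Fz}\frac{\varpi(x-\phi(\tilde z))}{\varpi(\phi(z)-\phi(\tilde z))}.$$

Distinct points with the same image are uniformly separated, and their delay vectors differ only in the first entry. The denominators are therefore bounded below, by Assumption 2.

The product $Q_z^{(n)}=\prod_{j<n}Q_{F^jz}(x_j)$ equals 1 on the signal from $z$. It equals 0 on the signal from any other point of $F^{-n}(F^nz)$, as one sees at the last time when the two orbits differ. Put $H_z=3(Q_z^{(n)})^2-2(Q_z^{(n)})^3$. For $n>d$ and smooth $u$, define

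$$\mathcal I_nu(x)=\zeta(X(n))\sum_{z:\ \Phi(F^nz)=\pi X(n)}H_z(x)\Big\{u(\Phi z)+\nabla u(\Phi z)\cdot\sin\big(X(0)-\Phi z\big)\Big\},$$

with the sine applied coordinatewise.

Near a signal, the points $z$ in this sum are differentiable functions of $X(n)$. The polynomial $3t^2-2t^3$ has zero derivative at 0 and 1. So, to first order, $H_z$ equals 1 on the branch through the true state and 0 on the other branches. On the true branch the braces equal $u(X(0))+\mathcal O(|X(0)-\Phi z|^2)$. Thus $\mathcal I_nu\equiv u(X(0))$.

In the variables $x_0,\dots,x_{n-1}$, the function $\mathcal I_nu$ is a trigonometric polynomial whose degree in each variable is bounded in terms of $\Theta$. Write it as

$$\mathcal I_nu=\sum_{n(\xi)\le n}e^{i\xi\cdot x}\,(\mathcal I_{n,\xi}u)(X(n)).$$

Fix $n_0>d$ such that all inverse branches of $F^{n_0}$ contract by a factor of at least 2. Let $n=kn_0$, and let $u$ be a trigonometric polynomial of degree at most $2^{k+1}$. We claim that, for every $r<s$,

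$$\sum_\xi e^{M(|\xi|^2+pn)}\|\mathcal I_{n,\xi}u\|_{C^r}\le C\,2^{r_0k}\|u\|_\infty, \tag{C.1}$$

where the integer $r_0\ge1$ depends only on $M$ and $\Theta$, and *not on $r$ or $L$*. There are three contributions.

- An inverse branch of $F^n$ is a composition of $k$ such contractions. By the chain rule and induction on the order, its derivatives of orders $1,\dots,r$ are $\mathcal O(2^{-k})$. By Bernstein's inequality, the braces then have $C^r$ norm at most $C2^k\|u\|_\infty$ as functions of $X(n)$.

- Each factor $Q_{F^jz}(x_j)$ is bounded by a constant $C_0\ge1$ that depends only on $\Theta$, and its derivatives in $X(n)$ up to order $r$ are bounded by $C$. At most $r$ factors are differentiated, so $H_z$ has $C^r$ norm at most $Cn^rC_0^{3n}\le C2^kC_0^{3n}$.

- The number of branches, the number of frequencies, and the weights in (C.1) grow exponentially in $n$, at rates that depend only on $M$ and $\Theta$.

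This proves (C.1).

Take $r=r_0+1$. Let $V_k$ be the de la Vallée Poussin operator that reproduces degree $2^k$ and has degree at most $2^{k+1}$. For $u\in C^r$, Jackson's theorem shows that $u_k=(V_k-V_{k-1})u$ satisfies $\|u_k\|_\infty\le C2^{-kr}\|u\|_{C^r}$. With $u_{k,\xi}=\mathcal I_{kn_0,\xi}u_k$ we obtain

$$u(X(0))\equiv V_{k_0}u(X(0))+\sum_{k>k_0}\sum_\xi e^{i\xi\cdot x}u_{k,\xi}(X(kn_0)), \tag{C.2}$$

$$\sum_{k>k_0}\sum_\xi e^{M(|\xi|^2+pkn_0)}\|u_{k,\xi}\|_{C^r}\le C2^{-k_0}\|u\|_{C^r}.$$

Fix $k_0$ so that $C2^{-k_0}\le1/2$. Apply (C.2), shifted in time, to each $u_{k,\xi}$, and continue. Successive frequencies occupy disjoint time intervals, so their weights multiply.

After $l$ rounds the unexpanded terms have weighted norm at most $2^{-l}\|u\|_{C^r}$. They therefore tend to 0, together with their first partial derivatives. Each finished term ends in a factor $V_{k_0}g$, whose weighted coefficient sum is at most $C\|g\|_\infty$. The finished terms sum to the required series.

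The set $\Gamma$ is the graph of $F$ in delay coordinates, so it determines every ingredient of the construction. Each term is continuous in $(\theta,u)\in C^{r+1}\times C^r$, and the sums converge uniformly under a bound on these norms. This gives the last assertion. ∎

Take $M=2(2+\bar\sigma^2)$, the corresponding $r$, and $s\ge s_0=\max(9,\,r+5,\,2\kappa)$.

**Lemma C.2.** *For each $\theta'\in\Theta(s,L)$ there is a function $u'$, determined by $\Gamma'$ and bounded in $C^{s-3}(\mathbb T)$, such that $|Eu'(X(0))-\lambda(\theta)|\le C\delta^{3/2}$ for all $\theta\in\Theta(s,L)$.*

*Proof.* For $h:\Gamma'\to\mathbb R^q$ and $Y\in\Gamma'$, let $\mathcal Dh(Y)$ be the derivative at $t=0$ of $\mathcal L((I+tDh(Y))T_Y\Gamma')$. This is a first-order linear differential operator. By Fact 5 and integration by parts, there is a unique $g_0:\Gamma'\to\mathbb R^q$, bounded in $C^{s-3}$, such that $E'\mathcal Dh=E'(g_0\cdot h)$ for all $h$. Put

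$$u'(X)=\zeta'(X)\big\{\mathcal L(T_{\pi'X}\Gamma')+g_0(\pi'X)\cdot(X-\pi'X)\big\}.$$

We may assume that $\delta$ is small. By (B.2), $\pi':\Gamma\to\Gamma'$ is a diffeomorphism on balls of a fixed radius. It is injective, because points with the same image are within $2\delta$, and it is onto by connectedness.

Write its inverse as $Y\mapsto Y+h(Y)$. Then $\|h\|_\infty\le\delta$ and $\|h\|_{C^{s-1}}\le C$. Because $s\ge9$, interpolation gives $\|h\|_{C^2}\le C\delta^{3/4}$. By (B.3) and Taylor's theorem,

$$\lambda(\theta)-Eu'=E\,g(\pi'X(0))+\mathcal O(\delta^{3/2}),\qquad g=\mathcal Dh-g_0\cdot h .$$

Now $E'g=0$ and $\|g\|_{C^1}\le C\delta^{3/4}$. Lemma B.1(c), applied to $\zeta'\,(g\circ\pi')$, bounds the expectation by $C\delta^{3/4}\eta\le C\delta^{3/2}$. ∎

*The coefficients.* Apply Lemma C.1 to the system $\theta'$. Let $\nabla^2$ be the Laplacian in all signal coordinates, and put $W=\sum_{i=1}^qT[\nu'_i]^2$. Then $W\equiv0$. On the signals of $\theta'$ we have $\nabla^2W=2\sum_i|\nabla\nu_i'|^2=2(q-m)>0$. Define

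$$S=T[u']-\frac{E'\nabla^2T[u']}{2(q-m)}\,W=\sum_\xi c_\xi(\theta')e^{i\xi\cdot x},\qquad a_\xi(\theta',\sigma')=c_\xi(\theta')e^{\sigma'^2|\xi|^2/2}.$$

Then $S\equiv u'(X(0))$ and $E'\nabla^2S=0$. Because $[\xi+\tilde\xi]\le2[\xi]+2[\tilde\xi]$,

$$\sum_\xi|c_\xi(\theta')|e^{(2+\bar\sigma^2)[\xi]}\le C. \tag{C.3}$$

In particular, $|a_\xi|\le Ce^{-[\xi]}$.

*The rate.* By (C.3), the absolute values of all second partial derivatives of $S$ have a bounded sum. Lemma B.1(a) and Taylor's theorem give $|ES-Eu'|\le C\delta^2$. Lemma B.1(c), applied term by term, gives $|E\nabla^2S|\le C\eta$. For $v=\sigma^2-\sigma'^2$, of either sign, (C.3) also gives

$$\sum_\xi a_\xi(\theta',\sigma')\psi_{\theta,\sigma}(\xi)=\sum_\xi c_\xi(\theta') e^{-v|\xi|^2/2}Ee^{i\xi\cdot x}=ES+\frac v2E\nabla^2S+\mathcal O(v^2).$$

Combine these estimates with Lemmas C.2 and B.3. Because $s\ge2\kappa$, we obtain

$$\Big|\sum_\xi a_\xi(\theta',\sigma')\psi_{\theta,\sigma}(\xi)-\lambda(\theta)\Big|\le C(\delta+|v|)^{3/2}\le C\Delta^{6/5}. \tag{C.4}$$

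Subtracting the case $(\theta,\sigma)=(\theta',\sigma')$ gives $|\lambda(\theta)-\lambda(\theta')|\le C\Delta$. Taking $(\theta',\sigma')=(\hat\theta,\hat\sigma)$ in (C.4) gives

$$\tilde\lambda-\lambda(\theta)=\sum_\xi a_\xi(\hat\theta,\hat\sigma)\{\hat\psi(\xi)-\psi_{\theta,\sigma}(\xi)\}+\mathcal O(\hat\Delta^{6/5}). \tag{C.5}$$

Now (3.2) follows from (B.7).

*The normal limit.* Suppose that $\theta_n\in\Theta(s,L)$ and $\delta(\theta_n,\theta)\to0$. Every subsequence has a further subsequence that converges in $C^{s-1}$ to a system with the same $\Gamma$ as $\theta$. Along it the invariant densities converge in $C^{s-3}$, by Fact 5 and their uniqueness. Hence the functions of Lemma C.2 converge in $C^r$. Lemmas C.1 and B.1(c) then give $c_\xi(\theta_n)\to c_\xi(\theta)$. By Theorem 3.1, it follows that $a_\xi(\hat\theta,\hat\sigma)\to a_\xi(\theta,\sigma)$ in probability for each $\xi$.

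Multiply (C.5) by $\sqrt N$. The remainder is $o_p(1)$. By (B.6), the frequencies outside a finite set $\Xi$ contribute at most

$$C\sum_{\xi\notin\Xi}e^{-[\xi]}(1+[\xi])^{1/2} \tag{C.6}$$

in $L^2$ norm, uniformly in $N$. It therefore suffices to prove a central limit theorem for one real trigonometric polynomial in finitely many consecutive observations.

A Markov partition represents the states as Hölder functions of an exponentially uniformly mixing symbol sequence (Bowen 1975). Adjoining the independent errors preserves the mixing. The central limit theorem for functions of such sequences (Billingsley 1968, theorem 21.1) now gives the first part of (3.3).

Finally, truncation to $\Xi$ changes $\Sigma$ by at most (C.6), uniformly over the class. After truncation, each autocovariance is a continuous function of finitely many values of $a$ and $\psi$. These autocovariances decay at a uniform exponential rate, by (2.1). The values of $a$ and $\psi$ are estimated consistently, and the second part of (3.3) follows. ∎

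## APPENDIX D: PROOF OF THEOREM 4.1

We use the two-point method (Tsybakov 2009, sec. 2.2 and theorem 2.2). Suppose that two distributions of the data have bounded Kullback–Leibler divergence, or total variation distance at most $1/2$. Then $R_N$ is at least a constant times the difference between their exponents.

*Part (a).* Let

$$F_a(z)=2z+2\arctan\frac{a\sin z}{1-a\cos z},$$

which belongs to $\mathcal F_s$ for small $a>0$. This is the boundary map of the Blaschke product $w(w-a)/(1-aw)$. That product fixes the center of the disc, so $F_a$ preserves Lebesgue measure. From $DF_a=(2-2a\cos z)/(1-2a\cos z+a^2)$ we get

$$\lambda(a)=\log\big(1+\sqrt{1-a^2}\big),$$

which has nonzero derivative for $a>0$.

Generate the stationary orbit backward. Draw $z_N$ uniformly on $[0,2\pi)$, and at each step choose one of the two inverse branches with probability equal to its derivative. These probabilities lie in $[2/5,2/3]$.

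Because the branches contract, the same $z_N$ and the same choices give orbits for $a$ and $a'$ that differ by $\mathcal O(|a-a'|)$ at all times. The branch probabilities and the means of the $y_t$ then differ by the same order. By the chain rule, the divergence between the two joint laws of $z_N$, the choices, and the data is at most $CN(a-a')^2$. The same bound holds for the data alone. Take $a'=a+N^{-1/2}$. ∎

*Part (b).* Let $k=\lceil2\log N\rceil$ and $\epsilon=(2k)^{-s}/2$. Consider $F_j(z)=2z+\epsilon\sin jz$ for $j=k$ and $j=2k$. Both maps lie in $\mathcal F_s$.

The stationary law is a mixture of wrapped normal laws with variance $\sigma_0^2$. So the phase $jz_t \bmod 2\pi$ is uniform up to $\mathcal O(e^{-k})$ in total variation, and

$$\lambda_j=\log\Big(1+\sqrt{1-\epsilon^2j^2/4}\Big)+\mathcal O(e^{-k}).$$

Hence $\lambda_k-\lambda_{2k}\ge ck^{2-2s}$ for large $N$.

Start each chain at time $-N$ from the $\mathcal N(0,\sigma_0^2)$ law. By Doeblin's condition, this changes the law of the data by at most $e^{-cN}$. Write a step as

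$$z_{t+1}=w_t+\epsilon\sin(jz_t),\qquad w_t=2z_t+\sigma_0\varepsilon_{t+1}.$$

Replace the phases $jz_t$, one step at a time, by independent uniform phases. When all have been replaced, the model does not depend on $j$.

Consider one replacement. Given the past, $z_t$ lifts to a normal variable with variance $\sigma_0^2$. The conditional density $g(z,w,y)$ of $(z_t,w_t,y_t)$ is a product of three normal densities and is entire in $z$. Moreover, $\iiint|g(z\pm i,w,y)|\,dz\,dw\,dy\le C$, whatever the past. Shifting the contour gives

$$\iint\Big|\int e^{iljz}g(z,w,y)\,dz\Big|\,dw\,dy\le Ce^{-|l|j},\qquad l\in\mathbb Z.$$

Sum over $l\ne0$. The joint law of $(w_t,y_t)$ and the phase is then seen to be within $Ce^{-k}$, in total variation, of the law with an independent uniform phase. Later observations depend on these variables only through $z_{t+1}$. So one replacement changes the law of the data by at most $Ce^{-k}$.

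The two stationary models are therefore within $CNe^{-k}+2e^{-cN}\to0$ of each other, and (b) follows. ∎
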